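\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\vP}{v^{\mathrm{Poi}}}
\newcommand{\vD}{v^{\mathrm{per}}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Timely Tracking of a Dynamic Source Via Independent\\ Renewal Updates on Arbitrary Finite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study version age in an arbitrary finite directed network whose nodes forward their cached packets at the rings of independent renewal clocks. Each clock has a finite mean and is non-arithmetic or stationary, and versions are created by a non-arithmetic renewal process with finite mean. The long-term expected version age under renewal updates was known exactly for trees with finite second moments. We express the limiting distribution and the limiting mean on every topology through a static shortest path problem, without assuming second moments. If the squared coefficients of variation of the clocks are at most $\nu$, the limiting mean lies between $1/2$ and $1+\nu$ times that of the Poisson network with the same rates, and both constants are optimal. When every link has its own clock, we find the infimum and the supremum of the age for given means and positive variances. Finally, we consider push gossip in which all nodes, including the source, ring at a common rate and choose uniformly among at least $d$ neighbors. For fixed $\nu$, the ratio to the Poisson age is then $1+O((\log\log d)^3/\log d)$, uniformly over all graphs of all sizes. An example shows that the error can be of order $1/\log d$.
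\end{abstract}

\section{Introduction}

We consider a source, called node $0$, and $n$ caching nodes joined by directed links. The source creates numbered versions of a file according to a renewal process of rate $\lambda_s$. Nodes transmit at the rings of independent renewal clocks, and a receiver keeps the newest version it has seen. The version age $X_j(t)$ is the number of versions by which node $j$ lags the source at time $t$. The network may have cycles and any number of routes to a node.

For Poisson clocks, the expected version age on any network obeys the recursion of Yates \cite{Yates21}, and Maranzatto and Michelen \cite{MM24} identified the age with a first passage time under exponential link weights. Less is known for other clocks. Traditional age was found for stationary lines in \cite{Yates20} and for trees in \cite{KU23a}. Our starting point is the theorem of Kaswan and Ulukus \cite{KU23}: on a tree, if all inter-update times are non-arithmetic with finite second moments, then
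\begin{align}\label{eq:tree}
\lim_{t\to\infty}\E[X_j(t)]=\lambda_s\sum_{e}\frac{\E[Y_e^2]}{2\E[Y_e]},
\end{align}
where $Y_e$ is the inter-update time of link $e$ and the sum is over the path from $0$ to $j$. They leave general networks open. The journal version \cite{KU25} also treats the scaling in the fully connected network, using the sparsity of its link processes. Most recently, Srivastava and Ulukus \cite{SU26} obtained the order $\sqrt n$, in probability, for rings with renewal links of finite variance and Poisson transmissions from the source.

To see what changes beyond trees, add a direct link $(0,2)$ to the two-hop network. Node $2$ is now served by the faster of two routes. A long silence on one link, which weighs heavily in (\ref{eq:tree}), is masked by the other route. As a result, two moments of each clock no longer determine the age, and the age can be finite although every variance is infinite. We therefore ask both what replaces (\ref{eq:tree}) and how much the shape of the inter-update distributions can matter.

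In this paper, we first show that for non-arithmetic or stationary clocks with finite means, and a non-arithmetic version process, $\E[X_j(t)]\to\lambda_s\E[D]$. Here $D$ is a shortest path length in a static random graph. We also give the limiting distribution (Theorem~\ref{thm:limit}). We then compare this limit with the Poisson network that has the same rates. The ratio is at least $1/2$, and it is at most $1+\nu$ if all squared coefficients of variation are at most $\nu$ (Theorem~\ref{thm:comp}). Thus, for bounded $\nu$, every order-wise result on the Poisson mean age carries over to renewal clocks. For networks with a separate clock on each link, we characterize when the limit is finite, and we find its extremes for given means and positive variances (Theorem~\ref{thm:link}).

Our last result concerns push gossip, where each node has one clock and picks one receiver per ring. Suppose that all nodes ring at a common rate, that $\nu$ is bounded, and that no receiver is picked with probability above $1/d$. We show that the ratio to the Poisson age tends to $1$ as $d\to\infty$, at a rate that is optimal up to a power of $\log\log d$ (Theorem~\ref{thm:dense}). No symmetry, expansion, or relation between $d$ and $n$ is needed. Hence the variance of the clocks, which governs (\ref{eq:tree}), has no first-order effect on any such graph of large minimum out-degree.

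Several ingredients come from earlier work. The exploration behind Theorem~\ref{thm:limit} is a forward-time version of the use of Dijkstra's algorithm in \cite{MM24}. Residual waiting times are standard in stationary spreading models, e.g., \cite{Jo14}; the added work here is to handle ordinary renewal processes and convergence of means under first moments. Changing the outgoing arcs of one node at a time goes back to Kuulasmaa \cite{Kuu82}, and comparing passage times by concavity to van den Berg and Kesten \cite{BK93}. Our finiteness criterion extends that of Medvedev and Pete \cite{MP17} for i.i.d.~power-law weights. Closest in spirit to Theorem~\ref{thm:dense} are the observation in \cite{Jo14} that the growth exponent in an infinite well-mixed population depends only on the clock rate, and universality results for mean-field first passage percolation with independent edge weights \cite{DK26}. In our setting the graph is arbitrary and the arcs leaving a node are dependent.

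\section{Model and Notations}

Versions are created at the epochs $S_1<S_2<\cdots$ of an ordinary renewal process $N(t)$, whose intervals are positive and non-arithmetic with mean $1/\lambda_s<\infty$. All nodes start with version $0$.

There are finitely many \emph{clocks}, each owned by one node. The intervals between rings of clock $c$ are i.i.d.~copies of a positive random variable $Y_c$, and we write
\begin{align}
\mu_c=\E[Y_c]<\infty,\qquad a_c=\frac{\E[Y_c^2]}{\E[Y_c]}\in[\mu_c,\infty].
\end{align}
Thus $a_c/\mu_c-1$ is the squared coefficient of variation. At the $k$th ring, the owner instantly sends its packet to a set of nodes $R_{c,k}$. These sets are i.i.d.~in $k$ and may be empty. A packet received at time $t$ can be forwarded by a ring at time $t$. The version process, the clocks and the receiver sets are mutually independent.

We assume that every node can be reached from the source through transmissions of positive probability, and we fix a target $j\neq0$. If each clock always sends to one fixed node, we speak of a \emph{link-clock network} and identify clocks with links; parallel links are allowed. This covers the model of \cite{KU23}. Random receiver sets also cover packet losses, broadcasts and gossip.

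Let $Z_c$ have density $\Pb(Y_c>x)/\mu_c$ on $[0,\infty)$. Equivalently,
\begin{align}\label{eq:bias}
Z_c=U_c\hat Y_c,
\end{align}
where $U_c$ is uniform on $[0,1]$ and $\hat Y_c$ is independent with law $y\,\Pb(Y_c\in dy)/\mu_c$. Hence $\E[\hat Y_c]=a_c$ and $\E[Z_c]=a_c/2$. The \emph{stationary} version of the clock rings at
\begin{align}\label{eq:tau}
\tau_{c,k}=Z_c+Y_{c,2}+\cdots+Y_{c,k},\qquad k\geq1,
\end{align}
with independent summands, and these rings have mean measure $dx/\mu_c$. Throughout, each clock of the network is either ordinary and non-arithmetic, or stationary. A \emph{periodic} clock is a stationary clock with constant $Y_c$, so its phase is uniform.

The \emph{static graph} is built from independent stationary versions of all clocks. For each $c$, $k$ and $l\in R_{c,k}$, it has an arc of length $\tau_{c,k}$ from the owner of $c$ to $l$. Paths have no repeated nodes, whereas walks may. Let $D$ be the length of a shortest path from $0$ to $j$, and set
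\begin{align}
v=\lambda_s\E[D].
\end{align}
The variable $D$ is a.s.~finite, and it has no atoms because each $Z_c$ has a density. In a link-clock network,
\begin{align}\label{eq:linkD}
D=\min_{\gamma:\,0\to j}\ \sum_{e\in\gamma}Z_e .
\end{align}
We write $\vP(\bm x)$ and $\vD(\bm x)$ for the value of $v$ when every clock $c$ is made Poisson, respectively periodic, with mean interval $x_c$ and with the same receiver law. Both functions are finite, non-decreasing in each $x_c$, and homogeneous of degree one.

We use three standard facts \cite[Ch.~V]{Asm03} about an ordinary non-arithmetic renewal process with finite mean $\mu$ and renewal measure $\varrho$, which includes a unit mass at $0$.
\begin{itemize}
\item[(R1)] Every interval of length $1$ has $\varrho$-mass at most $\varrho([0,1])<\infty$.
\item[(R2)] $\int_{[0,t]}h(t-u)\varrho(du)\to\mu^{-1}\int_0^\infty h$ for directly Riemann integrable $h$. This includes every bounded integrable $h\geq0$ that is non-increasing on an interval and zero elsewhere.
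\item[(R3)] The time from $u$ to the first renewal in $[u,\infty)$, or in $(u,\infty)$, converges in distribution to the corresponding $Z$ as $u\to\infty$.
\end{itemize}
For Poisson processes we use the marking and mapping theorems and the Mecke formula \cite{LP17}. Logarithms are natural.

\section{Age in Networks with Arbitrary Structure}

\subsection{General Network}

Let $D(u)$ be the time that a message placed at the source at time $u$ needs to reach $j$, if every node holding it includes it in all its transmissions. Node $j$ has version $k$ or newer at time $t$ exactly when $S_k+D(S_k)\leq t$. Therefore,
\begin{align}\label{eq:count}
X_j(t)=\sum_{k\geq1}\mathbf 1\{S_k\leq t<S_k+D(S_k)\}.
\end{align}
The process $D(\cdot)$ is independent of $N(\cdot)$, and $u+D(u)$ is non-decreasing. Put $g(x)=\Pb(D>x)$.

\begin{lemma}\label{lem:flood}
We have $\sup_x|\Pb(D(u)>x)-g(x)|\to0$ as $u\to\infty$. Moreover, there is a constant $K_0$, depending on the network, such that $\Pb(D(u)>x+n)\leq K_0\,g(x)$ for all $u,x\geq0$.
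\end{lemma}

\begin{Proof}
Let $B_c(u)$ be the time from $u$ to the first ring of $c$ in $[u,\infty)$. For an ordinary clock, decomposing over the preceding renewal and using (R1) gives
\begin{align}
\Pb(B_c(u)>x+1)&\leq\int_{[0,u]}\Pb(Y_c>u-s+x+1)\,\varrho_c(ds)\nonumber\\
&\leq\varrho_c([0,1])\sum_{k\geq1}\Pb(Y_c>x+k)\ \leq\ \kappa\,\Pb(Z_c>x),
\end{align}
where $\kappa\geq1$ is at least every $\mu_c\varrho_c([0,1])$. For a stationary clock, $B_c(u)$ has the law of $Z_c$, so the resulting bound also holds.

For $\xi\in(0,1)$, let $q_c(u,\xi)=\inf\{x\geq0:\Pb(B_c(u)>x)\leq\xi\}$, and define $q_c(\xi)$ from $Z_c$ in the same way. By (R3) and the bound above,
\begin{align}\label{eq:quant}
\lim_{u\to\infty}q_c(u,\xi)=q_c(\xi)\ \text{ for a.e. }\xi,\qquad q_c(u,\xi)\leq1+q_c(\xi/\kappa).
\end{align}
Build the static graph with $Z_c=q_c(\xi_c)$, where the $\xi_c$ are independent and uniform.

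Now follow the message by Dijkstra's algorithm. We settle the nodes in the order of their arrival times $\sigma_i\geq u$, with a fixed rule for ties, and inspect the clocks of a node only when it is settled. The identity $i$ of the next node and its time $\sigma_i$ are functions of the clocks already inspected. Given those clocks, the clocks of $i$ still have their original independent laws. We may therefore generate the first ring of such a clock $c$ at time $\sigma_i+q_c(\sigma_i,\xi_c)$, and take its later intervals and its receiver sets from the static graph.

This produces a copy $\tilde D(u)$ of $D(u)$. It equals the static distance with each $Z_c$ replaced by $q_c(\sigma_i,\xi_c)$, where $i$ owns $c$. A path uses each clock at most once, so (\ref{eq:quant}) gives
\begin{align}
|\tilde D(u)-D|\leq\sum_c\sup_{u'\geq u}|q_c(u',\xi_c)-q_c(\xi_c)|\to0\quad\text{a.s.}
\end{align}
Since $g$ is continuous, the first claim follows.

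A path has at most $n$ arcs, so $\tilde D(u)\leq n+D^*$, where $D^*$ is the static distance with $Z_c=q_c(\xi_c/\kappa)$. The law of $D^*$ is that of $D$ conditioned on the event that $\xi_c\leq1/\kappa$ for all $c$. The second claim holds with $K_0$ equal to the reciprocal of the probability of this event.
\end{Proof}

\begin{theorem}\label{thm:limit}
Let $N^*$ be a stationary version of $N$, independent of $D$. In every network of Section~II, $X_j(t)$ converges in distribution to $N^*(D)$, and
\begin{align}
\lim_{t\to\infty}\E[X_j(t)]=\lambda_s\E[D]=v\in(0,\infty].
\end{align}
\end{theorem}

\begin{Proof}
Let $\varrho$ be the renewal measure of $N$. By (\ref{eq:count}) and independence,
\begin{align}
\E[X_j(t)]=\int_{(0,t]}\Pb(D(u)>t-u)\,\varrho(du).
\end{align}
Fix $M>n$. By Lemma~\ref{lem:flood}, (R1) and (R2), the part with $t-u\leq M$ tends to $\lambda_s\int_0^Mg$. If $\E[D]=\infty$, letting $M\to\infty$ proves the claim. Otherwise, the remaining integrand is at most $K_0\,g(t-u-n)$. By (R2), its integral has upper limit at most $K_0\lambda_s\int_{M-n}^\infty g$, which vanishes as $M\to\infty$.

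For the distribution, fix $k\geq1$. On $\{N(t)\geq k\}$, let $A_k(t)$ be the time since the $k$th most recent version was created. Since $u+D(u)$ is non-decreasing, $X_j(t)\geq k$ exactly when $N(t)\geq k$ and $D(t-A_k(t))>A_k(t)$. Let $S_k^*$ be the $k$th epoch of $N^*$. By (R3),
\begin{align}
\Pb(A_k(t)<x)=\Pb(N(t)-N(t-x)\geq k)\to\Pb(S_k^*\leq x).
\end{align}
Independence and Lemma~\ref{lem:flood} now give $\Pb(X_j(t)\geq k)\to\E[g(S_k^*)]=\Pb(N^*(D)\geq k)$.
\end{Proof}

On a tree, the minimum in (\ref{eq:linkD}) has one term and we recover (\ref{eq:tree}), now without a second moment for the version process. In the rest of the paper we work only with the static graph.

\subsection{Replacing One Clock}\label{sec:one}

Fix a clock $c$ with owner $i$, condition on all other clocks and their receiver sets, and drop the index $c$. Let $\delta$ denote distance in the static graph with the arcs of $c$ deleted, and put
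\begin{align}
b=\delta(0,j),\qquad C_k=\delta(0,i)+\min_{l\in R_k}\delta(l,j),\qquad W=\min_{k\geq1}(\tau_k+C_k).
\end{align}
These quantities may be infinite. A path uses at most one arc of $c$, and each finite $\tau_k+C_k$ is the length of a walk from $0$ to $j$. Hence $D=\min\{b,W\}$.

Under the conditioning, the $C_k$ are i.i.d.~and independent of the ring times. Define
\begin{align}
\phi(x)=\Pb(C_1\leq x),\qquad\Lambda(x)=\frac1\mu\int_0^x\phi,\qquad Q(x)=\Pb(W>x).
\end{align}
Then $\Lambda$ is convex, and the conditional mean of $D$ is $\int_0^bQ$. If the clock is made Poisson with the same rate, the finite values $\tau_k+C_k$ form a Poisson process with mean function $\Lambda$, and $Q$ becomes $e^{-\Lambda}$. The probabilities of $\{W<b\}$ for the original clock and for the Poisson clock are, respectively,
\begin{align}
\pi=1-Q(b),\qquad\hat\pi=1-e^{-\Lambda(b)},
\end{align}
where values at $b=\infty$ are understood as limits.

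\begin{lemma}\label{lem:one}
With this notation:
\begin{itemize}
\item[(a)] $Q\geq1-\Lambda$, so both $\pi$ and $\hat\pi$ are at most $\min\{1,\Lambda(b)\}$.
\item[(b)] If the clock is periodic, then $Q\leq e^{-\Lambda}$.
\item[(c)] $\int_0^bQ\geq\int_0^be^{-2\Lambda}$.
\item[(d)] If $a<\infty$, then $\int_0^b|Q-e^{-\Lambda}|\leq\frac52\,a\,\pi\hat\pi$.
\end{itemize}
\end{lemma}

\begin{Proof}
All claims are trivial if $\phi\equiv0$, so assume otherwise. Write $W=Z+V$, where $V=\min_k(\tau_k-\tau_1+C_k)$ is finite and independent of $Z$. Let $Y$ be an independent interval, and put $r(x)=\Pb(Y+V>x)$. Separating the term $k=1$ in $V$ gives $\Pb(V>x)=(1-\phi(x))r(x)$. Hence $W$ has density
\begin{align}\label{eq:density}
-Q'(x)=\frac1\mu\Pb(V\leq x<V+Y)=\Lambda'(x)r(x).
\end{align}
As $r\leq1$ and $Q(0)=1$, this proves (a). Integrating $(Qe^\Lambda)'=\Lambda'e^\Lambda(Q-r)$ gives
\begin{align}\label{eq:duhamel}
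Q(x)-e^{-\Lambda(x)}=\int_0^xe^{\Lambda(u)-\Lambda(x)}\Lambda'(u)\,(Q(u)-r(u))\,du.
\end{align}
For a periodic clock, $Z\leq Y$ and so $Q\leq r$. This proves (b).

For (c), let $\psi(y)$ be the length of $\{x\in[0,b):\Lambda(x)\leq y\}$. It is concave on $[0,\infty)$ because $\Lambda$ is convex. Let $U$ be uniform on $[0,1]$ and let $T$ be exponential with mean $1/2$. Then
\begin{align}
\int_0^b(1-\Lambda)^+-\int_0^be^{-2\Lambda}=\E[\psi(U)]-\E[\psi(T)]=\int_0^\infty\psi'(y)\left[(1-y)^+-e^{-2y}\right]dy.
\end{align}
The bracket has integral zero and changes sign once, from positive to negative. Since $\psi'$ is non-increasing, the right side is non-negative. Now apply (a).

For (d), monotonicity of $\Lambda'$ gives, for $u<b$,
\begin{align}
\int_u^be^{\Lambda(u)-\Lambda(x)}\Lambda'(u)\,dx\leq1-e^{\Lambda(u)-\Lambda(b)}\leq\hat\pi .
\end{align}
By (\ref{eq:duhamel}), it suffices to show that $\int_0^b|Q-r|\leq\frac52a\pi$. We have
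\begin{align}
|Q(u)-r(u)|\leq\Pb(V\leq u<V+Y)+\Pb(V\leq u<V+Z).
\end{align}
By (\ref{eq:density}), the first term integrates over $[0,b)$ to $\mu\pi\leq a\pi$. The second integrates to $\E[\min\{Z,(b-V)^+\}]$. For any $x>0$, (\ref{eq:bias}) and Jensen's inequality give $\Pb(Z<x)\geq\E[x/(x+\hat Y)]\geq x/(x+a)$. Therefore,
\begin{align}
\E[\min\{Z,x\}]\leq\min\{a/2,x\}\leq\frac{3a}2\cdot\frac x{x+a}\leq\frac{3a}2\,\Pb(Z<x).
\end{align}
The inequality between the outer terms also holds at $x=0$ and $x=\infty$. Taking $x=(b-V)^+$ and averaging over $V$ bounds the second integral by $\frac32a\pi$.
\end{Proof}

\begin{theorem}\label{thm:comp}
In every network of Section~II, $v\geq\frac12\vP(\bm\mu)$. If also $\mathrm{Var}[Y_c]\leq\nu\mu_c^2$ for all $c$, then
\begin{align}\label{eq:comp}
\tfrac12\,\vP(\bm\mu)\ \leq\ v\ \leq\ \vD(\bm a)\ \leq\ \vP(\bm a)\ \leq\ (1+\nu)\,\vP(\bm\mu).
\end{align}
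\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:one}(c), replacing one clock by a Poisson clock of twice the rate cannot increase $\E[D]$. Doing this for each clock in turn gives $v\geq\vP(\bm\mu/2)=\frac12\vP(\bm\mu)$.

Next, condition on all receiver sets and on all $U_c$ in (\ref{eq:bias}). Then $D$ is a minimum of linear functions of the variables $\hat Y_c$ and $Y_{c,k}$. By Jensen's inequality, its conditional mean is at most the distance obtained by replacing $\tau_{c,k}$ with
\begin{align}
a_cU_c+(k-1)\mu_c\leq a_c(U_c+k-1).
\end{align}
The right side lists the rings of a clock of period $a_c$, so $v\leq\vD(\bm a)$. Applying Lemma~\ref{lem:one}(b) to each clock in turn gives $\vD(\bm a)\leq\vP(\bm a)$. Finally, $a_c\leq(1+\nu)\mu_c$.
\end{Proof}

Thus, at fixed rates and receiver laws, no choice of independent renewal clocks improves on Poisson clocks by more than a factor of two. Section~\ref{sec:num} shows that neither $1/2$ nor $1+\nu$ can be improved.

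\subsection{Link-Clock Network}

A \emph{cut} is a set of links that meets every path from $0$ to $j$. A \emph{bridge} is a link that lies on every such path. Put $\underline a_e=a_e$ if $e$ is a bridge, and $\underline a_e=\mu_e$ otherwise.

\begin{theorem}\label{thm:link}
In a link-clock network:
\begin{itemize}
\item[(a)] $v<\infty$ if and only if $\int_0^\infty\prod_{e\in\Gamma}\Pb(Z_e>x)\,dx<\infty$ for every cut $\Gamma$.
\item[(b)] Fix numbers $0<\mu_e<a_e<\infty$. Over all non-arithmetic link distributions with these parameters,
\begin{align}
\inf v=\vD(\underline{\bm a}),\qquad\sup v=\vD(\bm a).
\end{align}
The two values coincide if and only if there is exactly one path from $0$ to $j$.
\end{itemize}
\end{theorem}

\begin{Proof}
Every path meets every cut, and the links with $Z_e\geq D/n$ form a cut. Hence, for any non-negative link lengths,
\begin{align}\label{eq:cut}
\max_\Gamma\min_{e\in\Gamma}Z_e\leq D\leq n\max_\Gamma\min_{e\in\Gamma}Z_e .
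\end{align}
There are finitely many cuts, and the integral in (a) equals $\E[\min_{e\in\Gamma}Z_e]$. This proves (a).

For (b), let $D'$ be the distance when all bridges are given length zero. Then
\begin{align}\label{eq:bridge}
\E[D]=\sum_{e\text{ bridge}}\frac{a_e}2+\E[D'].
\end{align}
The density of $Z_e$ is at most $1/\mu_e$, so $Z_e$ stochastically dominates $\mu_eU_e$. This gives $v\geq\vD(\underline{\bm a})$, while Theorem~\ref{thm:comp} gives $v\leq\vD(\bm a)$.

To approach these bounds, let $Y_e$ have mean $\mu_e$ and take the two values
\begin{align}
y_e\in(0,\mu_e),\qquad y_e'=\mu_e+\frac{\mu_e(a_e-\mu_e)}{\mu_e-y_e}.
\end{align}
Its variance is $(\mu_e-y_e)(y_e'-\mu_e)=\mu_e(a_e-\mu_e)$, as required. For all but countably many $y_e$, the ratio $y_e'/y_e$ is irrational and the law is non-arithmetic. The density of $Z_e$ equals $1/\mu_e$ on $[0,y_e)$ and is constant on $[y_e,y_e')$.

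As all $y_e\downarrow0$, we have $y_e'\to a_e$, and $Z_e$ converges in distribution to $a_eU_e$. Fatou's lemma then gives the supremum. As all $y_e\uparrow\mu_e$, $Z_e$ converges in distribution to $\mu_eU_e$. A cut without a bridge has at least two links, and $\Pb(Z_e>x)\leq a_e/(2x)$. Applying (\ref{eq:cut}) to $D'$ therefore gives $\Pb(D'>x)=O(x^{-2})$, uniformly in the $y_e$. Hence $\E[D']$ converges to its value for the lengths $\mu_eU_e$, and (\ref{eq:bridge}) gives the infimum.

If the path is unique, then $D'=0$ and the bounds agree. Otherwise no path consists of bridges alone, since it would be contained in, and hence equal to, every other path. Then $D'>0$ a.s. Changing the periods from $\mu_e$ to $a_e$ multiplies $D'$ by at least $\min_ea_e/\mu_e>1$, so the bounds differ.
\end{Proof}

So, with positive variances, a formula in two moments such as (\ref{eq:tree}) exists precisely when the route is unique. The advice of \cite{KU23} to update at constant intervals does extend to all link-clock networks. Indeed, as $Z_e$ dominates $\mu_eU_e$, periodic clocks make $N^*(D)$ stochastically smallest among independent renewal clocks with the given rates.

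\subsection{Dense Gossip Network}

In a \emph{gossip network}, every node, including the source, owns one clock, and each ring has at most one receiver. We index clocks by their owners and write $\lambda_{il}=\Pb(R_{i,1}=\{l\})/\mu_i$ for the rate from $i$ to $l$.

\begin{theorem}\label{thm:dense}
There is an absolute constant $c_0$ with the following property. Let $d\geq256$, and consider a gossip network in which, for all $i$ and $l$,
\begin{align}
1/\mu_i\leq\lambda,\qquad\lambda_{il}\leq\lambda/d,\qquad a_i\leq a<\infty .
\end{align}
Then, for every target $j$,
\begin{align}\label{eq:dense}
\left|\log\frac v{\vP(\bm\mu)}\right|\leq c_0\,\lambda a\,\frac{(\log\log d)^3}{\log d}.
\end{align}
\end{theorem}

If all clocks have rate $\lambda$ and squared coefficient of variation at most $\nu$, we can take $\lambda a=1+\nu$. The clocks need not have the same distribution.

The proof rests on the fact that the error in Lemma~\ref{lem:one}(d) is quadratic in the probability that a node is used. Roughly, an error then requires two nearly optimal ways of leaving the node. The two routes must meet again, and each such meeting costs a factor $1/d$. We make this precise in two lemmas.

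Rescale time so that $\lambda=1$, and put $L=\log d$. For $\theta\in[0,1]$, \emph{switch} each node independently with probability $\theta$ to a Poisson clock of the same rate. Let $f(\theta)$ be the mean of $D$ in this mixed network. By Theorem~\ref{thm:comp}, $f$ is a polynomial with finite coefficients, and $f(0)/f(1)=v/\vP(\bm\mu)$.

We give the quantities of Section~\ref{sec:one} for node $i$ the subscript $i$. Here $Q_i$ and $\pi_i$ refer to the original clock of $i$, while $W_i$ refers to the clock in use. The quantities $b_i,\Lambda_i,Q_i,\pi_i,\hat\pi_i$ are functions of the other nodes only, so they are independent of whether $i$ is switched. Let $\gamma$ be a shortest path from $0$ to $j$, chosen by a fixed rule, and let $H$ be its number of arcs.

For a switched node $i$, let $W_i'$ be the second smallest of the values $\tau_{i,k}+C_{i,k}$. For $y>0$, call $i$ a \emph{$y$-fork} if it is switched and
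\begin{align}
W_i'\leq W_i+y/2,\qquad W_i+y<b_i .
\end{align}
Let $M_y$ be the number of $y$-forks.

\begin{lemma}\label{lem:fork}
For every $\theta$, we have $\E[H]\leq6f(\theta)$, and $\E[M_y]\leq20f(\theta)/L$ for $0<y\leq L/2$.
\end{lemma}

\begin{Proof}
\emph{Step 1: paths.} The matrix $P=(\lambda_{il})$ has row sums at most $1$ and entries at most $1/d$. The same then holds for $P^h$, $h\geq1$. For any stationary clock and $s>0$, the sum of $e^{-s\cdot\text{length}}$ over the arcs from $i$ to $l$ has mean $\lambda_{il}/s$. The arcs of a path come from distinct, independent clocks. Put $G=\sum_{h\geq1}2^{-h}P^h$, which also has row sums at most $1$ and entries at most $1/d$. Summing over paths gives
\begin{align}
\E[e^{-2D}]\leq G_{0j}\leq1/d,\qquad\E[2^He^{-4D}]\leq\sum_{h\geq1}2^h4^{-h}=1 .
\end{align}
Jensen's inequality yields $f\geq L/2$ and $\E[H]\leq4f/\log2\leq6f$.

\emph{Step 2: forks give disjoint detours.} Let $i$ be a $y$-fork. Then $D=W_i$, $i\neq j$, and
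\begin{align}\label{eq:must}
\text{every walk from $0$ to $j$ of length at most $D+y$ visits $i$.}
\end{align}
In particular, $i$ lies on $\gamma$, at distance $t_i$ from $0$, say. The two rings that give $W_i$ and $W_i'$ start two paths from $i$ to $j$, each of length at most $D+y/2-t_i$. One of them, $\omega$, begins with an arc outside $\gamma$.

The path $\omega$ cannot visit a node of $\gamma$ that precedes $i$. If it did, following $\gamma$ to that node and then following $\omega$ would contradict (\ref{eq:must}). So the first node $r_i$ at which $\omega$ returns to $\gamma$ lies after $i$. Call the part of $\omega$ from $i$ to $r_i$ the detour $\eta_i$. Let $\gamma_i$ be $\gamma$ with its segment from $i$ to $r_i$ replaced by $\eta_i$. Since the part of $\gamma$ after $r_i$ is a shortest path, $\gamma_i$ has length at most $D+y/2$.

By (\ref{eq:must}), no $y$-fork lies strictly between $i$ and $r_i$. Hence the segments bypassed by different detours share no arcs.

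Suppose that the detours of two $y$-forks $i$ and $i'$, with $i$ first on $\gamma$, share an interior node $w$. Exchange the parts of $\gamma_i$ and $\gamma_{i'}$ that follow $w$. The two resulting walks have total length at most $2D+y$, and each has length at least $D$. So each has length at most $D+y$. But the walk that begins as $\gamma_i$ and ends as $\gamma_{i'}$ avoids $i'$, contrary to (\ref{eq:must}). Thus the detours have disjoint interiors.

\emph{Step 3: counting.} For $m\geq1$, define an \emph{$m$-chain} to be a list of paths $\alpha_k,\beta_k,\beta_k'$, $1\leq k\leq m$, such that:
\begin{itemize}
\item $\alpha_k$, possibly empty, leads from $w_{k-1}$ to a switched node $i_k$, where $w_0=0$;
\item $\beta_k$ and $\beta_k'$ are non-empty and lead from $i_k$ to a common node $w_k$;
\item all arcs in the list are distinct, and no two leave the same node, except the first arcs of $\beta_k$ and $\beta_k'$ for each $k$.
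\end{itemize}
By Step 2, if $M_y=m$, then segments of $\gamma$ and the detours form an $m$-chain of total length at most $2D+my/2$.

Let $\Xi_m$ be the sum of $e^{-2\cdot\text{total length}}$ over all $m$-chains, and condition on the set of switched nodes. Distinct arcs come from distinct rings. So at a switched node $i$, by the Mecke formula, the ordered pairs of distinct arcs to $l$ and $l'$ have mean total weight $(\lambda_{il}/2)(\lambda_{il'}/2)$. Every other node supplies at most one arc. Hence, for fixed node sequences, the mean weight is the product of the factors $\lambda_{il}/2$ over all arcs.

Now sum over node sequences, starting from the end of the chain and dropping the distinctness constraints. Each pair $\beta_k,\beta_k'$ contributes at most $\max_i\sum_wG_{iw}^2\leq1/d$. Each $\alpha_k$ contributes at most $\sum_{h\geq0}2^{-h}=2$. Thus $\E[\Xi_m]\leq(2/d)^m$, and
\begin{align}
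\E[e^{-4D}\mathbf 1\{M_y=m\}]\leq e^{my}(2/d)^m\leq(2d^{-1/2})^m .
\end{align}
This is also true for $m=0$. As $d\geq256$, we obtain $\E[d^{M_y/4}e^{-4D}]\leq\sum_{m\geq0}(2d^{-1/4})^m\leq2$. Jensen's inequality and $f\geq L/2$ give $\frac L4\E[M_y]\leq4f+\log2\leq5f$.
\end{Proof}

Put $y_k=(3/2)^k/L$, and let $K$ be the least integer with $y_K\geq L/2$. Then $K\geq1$ and $K=O(\log L)$.

\begin{lemma}\label{lem:overlap}
For $0<\theta\leq1$,
\begin{align}
\sum_i\E[\pi_i\hat\pi_i]\leq\min\left\{6,\ \frac{400K^2}{\theta L}\right\}f(\theta).
\end{align}
\end{lemma}

\begin{Proof}
If $W_i<b_i$, then $\gamma$ uses an arc of $i$. Therefore,
\begin{align}\label{eq:S1}
\sum_i\E[(1-\theta)\pi_i+\theta\hat\pi_i]\leq\E[H]\leq6f .
\end{align}
Since $\pi_i\hat\pi_i\leq\min\{\pi_i,\hat\pi_i\}$, the first bound follows.

If $i$ is switched and $W_i<b_i$, then $\gamma$ leaves $i$ through the a.s.~unique ring that attains $W_i$. Given the other nodes and that $i$ is switched, the Mecke formula shows that the mean length of this arc, counted as zero when $W_i\geq b_i$, is
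\begin{align}
J_i=\frac1{\mu_i}\int_0^\infty s\,\E\left[e^{-\Lambda_i(s+C_{i,1})}\mathbf 1\{s+C_{i,1}<b_i\}\right]ds=\int_0^{b_i}\Lambda_ie^{-\Lambda_i}.
\end{align}
Here we used $\Lambda_i(x)=\E[(x-C_{i,1})^+]/\mu_i$. These arcs all belong to $\gamma$, so
\begin{align}\label{eq:S2}
\theta\sum_i\E[J_i]\leq f .
\end{align}

Now fix $i$, condition on the other nodes, and drop the subscript. Let $p_k$ be the probability that $i$ is a $y_k$-fork, given that it is switched. Put $\ell=\min\{1,\Lambda(b)\}$, so that $\pi\hat\pi\leq\ell^2$ and $\ell\leq2\hat\pi$. We claim that
\begin{align}\label{eq:local}
\ell^2\leq3\left(\frac{2\hat\pi}L+\frac{2eJ}L+2eK\sum_{k=0}^{K-1}p_k\right).
\end{align}
We may assume $\ell>0$. Choose a finite $z\leq b$ with $\Lambda(z)=\ell$. Split the points $x\in[0,z]$ into the following parts, and measure each part by $d\Lambda$.
\begin{itemize}
\item The part $z-x\leq y_0$ has mass $\ell_{\rm near}\leq1/L$, because $\Lambda'\leq1$. Hence $\ell_{\rm near}^2\leq\ell/L\leq2\hat\pi/L$.
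\item The part $z-x>y_K$ has mass $\ell_{\rm far}$. If this is positive, then $\ell_{\rm far}\leq\Lambda\leq1$ on $[z-y_K,z]$, so $J\geq\ell_{\rm far}L/(2e)$. Hence $\ell_{\rm far}^2\leq2eJ/L$.
\item For $0\leq k<K$, the part $y_k<z-x\leq y_{k+1}$ has mass $\ell_k$ and length at most $y_k/2$. With probability $e^{-\ell}\ell_k^2/2$, the Poisson process with mean function $\Lambda$ has exactly two points in $[0,z]$, both in this part. On that event $i$ is a $y_k$-fork. Hence $\ell_k^2\leq2ep_k$.
\end{itemize}
The masses add up to $\ell$. By the Cauchy--Schwarz inequality, $\ell^2\leq3(\ell_{\rm near}^2+\ell_{\rm far}^2+K\sum_k\ell_k^2)$, which proves (\ref{eq:local}).

Multiply (\ref{eq:local}) by $\theta$, take expectations, and sum over $i$. For each $k<K$ we have $y_k<L/2$, and the terms $\theta\E[p_k]$ sum to $\E[M_{y_k}]$. Using (\ref{eq:S1}), (\ref{eq:S2}) and Lemma~\ref{lem:fork},
\begin{align}
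\theta\sum_i\E[\pi_i\hat\pi_i]\leq3\left(12+2e+40eK^2\right)\frac fL\leq\frac{400K^2f}L ,
\end{align}
which is the second bound.
\end{Proof}

\noindent{\bf Proof of Theorem~\ref{thm:dense}:} The mean of $D$ is affine in the switching probability of each single node. Hence, by Lemma~\ref{lem:one}(d),
\begin{align}
|f'(\theta)|=\left|\sum_i\E\left[\int_0^{b_i}\left(e^{-\Lambda_i}-Q_i\right)\right]\right|\leq\frac{5a}2\sum_i\E[\pi_i\hat\pi_i].
\end{align}
Divide by $f(\theta)$ and integrate. We use the first bound of Lemma~\ref{lem:overlap} on $(0,1/L]$ and the second on $[1/L,1]$, and obtain
\begin{align}
\left|\log\frac{f(0)}{f(1)}\right|\leq\frac{5a}2\cdot\frac{6+400K^2\log L}L .
\end{align}
Since $K=O(\log L)$, restoring the time scale gives (\ref{eq:dense}). $\blacksquare$

\section{Numerical Results}\label{sec:num}

We now evaluate the results on examples, with $\lambda_s=1$. All values are obtained analytically.

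We first take $m$ parallel links from the source to $j$, each with parameters $\mu$ and $a=(1+\nu)\mu$. Then $\vP(\bm\mu)=\mu/m$ and $\vD(\bm a)=a/(m+1)$. A single periodic link attains the constant $1/2$ in (\ref{eq:comp}). By Theorem~\ref{thm:link}(b), or by using periodic links if $\nu=0$, the supremum of $v/\vP(\bm\mu)$ is $(1+\nu)m/(m+1)$. So the constant $1+\nu$ is also optimal, for every $\nu$.

If these links have $\Pb(Y>x)=(1+x)^{-7/4}$ instead, then $\Pb(Z>x)=(1+x)^{-3/4}$. One link gives $v=\infty$. Two links give $v=2$, although both variances are infinite.

Next, we take the links $(0,1)$, $(1,2)$ and $(0,2)$, all with mean $1$, and $j=2$. By (\ref{eq:linkD}),
\begin{align}
\vD(\bm 1)=\int_0^1(1-x)\left(1-\frac{x^2}2\right)dx=\frac{11}{24},\qquad\vP(\bm 1)=\int_0^\infty(1+x)e^{-2x}dx=\frac34 .
\end{align}
There is no bridge. If all variances equal $\nu>0$, the infimum of $v$ is therefore $\frac{11}{24}$ and its supremum is $\frac{11}{24}(1+\nu)$. In particular, some links of variance $1/2$ give an age near $11/16$, while some links of variance $1$ give an age near $11/24$. Unlike on a tree, lowering every variance can increase the age.

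On a torus of fixed dimension $k$ with $n$ nodes, let the source send to each node at rate $1/n$, and let each node send to each neighbor at rate $1/(2k)$. The Poisson age is $\Theta(n^{1/(k+1)})$ \cite[Example~4]{MM24}. By Theorem~\ref{thm:comp}, the same order holds for renewal clocks with these rates and bounded $\nu$, whether they are attached to links or to nodes. The case $k=1$ gives, for the limiting mean, the order found in probability in \cite{SU26}.

Finally, we take a fully connected gossip network with clocks of rate $1$. Each ring, at the source or elsewhere, goes to any given non-source node other than the sender with probability $1/n$, and otherwise to nobody. Thus $\lambda=1$ and $d=n$. Let $F(s)$ be the age when all clocks are Poisson and the rate of the source clock is changed to $s$. Explore the static graph backward from $j$. When $k$ non-source nodes have been found, the next node is found at rate $k(n-k+s)/n$, and it is the source with probability $s/(n-k+s)$. As in \cite{Yates21}, this gives
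\begin{align}
F(s)=\sum_{k=1}^n\frac n{k(n-k+s)}\prod_{l=1}^{k-1}\frac{n-l}{n-l+s}.
\end{align}
Hence $F(1)=h_n$, where $h_n=\sum_{k\leq n}1/k$. By Theorem~\ref{thm:dense}, $v=(1+o(1))\log n$ for all renewal clocks of mean $1$ and bounded variance.

This network also limits the possible rate in (\ref{eq:dense}). For $s=4$, the product above is at least the fourth power of its value for $s=1$, and so it is at least $1-4k/n$. Thus $F(4)\geq\frac n{n+3}(h_n-4)$. Keep the other clocks Poisson, and let the source clock have intervals equal to $1/2$ plus a gamma variable of mean $1/2$ and variance $11$. Then $a_0=12$, $\E[Z_0]=6$, and, for an independent uniform $U$,
\begin{align}
\tau_{0,k}\geq\left(Z_0-\frac U2\right)+\frac{U+k-1}2 .
\end{align}
The last term lists the rings of a clock of period $1/2$, and every path uses exactly one arc of the source. Applying Lemma~\ref{lem:one}(c) to that periodic clock gives $v\geq6-\frac14+F(4)$, which exceeds $h_n+1$ for large $n$. So $v/\vP(\bm\mu)\geq1+1/h_n$ with $\lambda a=12$ and $d=n$. The dependence on $d$ in Theorem~\ref{thm:dense} is therefore optimal up to the factor $(\log\log d)^3$. We do not know whether any such factor is necessary.

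\end{document}
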